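# On the Complexity of Optimization over Multivariate Tail Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a univariate tail, integration by parts turns a worst-case expectation under monotonicity of any order into an ordinary moment problem. We determine the complexity of the multivariate problem, with the dimension and the number of digits of accuracy as part of the input. If monotonicity is imposed through a single mixed derivative, the reduction survives and the problem is NP-complete. For densities that decrease in each coordinate, it is PSPACE-complete. For monotonicity of any higher order, and for convex decreasing densities, it is EXP-complete. In these last cases no polynomial-time algorithm exists, whether or not P = NP. The same construction shows that comparing two mixtures of product distributions is PSPACE-complete in the usual stochastic order and EXP-complete in the convex order.

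## 1. Introduction

We study worst-case expectations of the form
$$
Z^*=\sup_f\ E_f[h(X)]\quad\text{subject to}\quad E_f[g_j(X)]\le\gamma_j\ \ (j=1,\dots,J),\qquad f\in\mathcal S. \tag{1}
$$
Here $X$ is a vector of $d$ excesses over thresholds, $f$ is its density, and $\mathcal S$ is a class of densities with a prescribed shape.

Such programs give confidence bounds on extremal quantities without a parametric tail model. Mottet and Lam (2017) take $d=1$ and require monotonicity of order $D$, where $D=1$ means a decreasing density and $D=2$ a convex one. After $D$ integrations by parts the shape constraint disappears and a moment problem remains. In one dimension, shape information thus tightens the bound at no computational cost. Many risks involve several variables, so it matters whether this information remains free in higher dimensions.

We make two contributions. The first is a complexity classification of (1).

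| Shape information | Complexity |
|---|---|
| Sign of the single derivative $\partial_1^D\cdots\partial_d^Df$ | NP-complete |
| Decreasing in each coordinate | PSPACE-complete |
| Monotone of order $D\ge2$, coordinatewise or in all derivatives of order $D$ | EXP-complete |
| Convex and decreasing | EXP-complete |

The second and third rows hold even when there are no moment constraints and $h$ is a polynomial of degree at most 11. The last two rows exclude polynomial-time algorithms unconditionally. Unless PSPACE = EXP, they also exclude every efficiently computable reformulation as a finite system of polynomial inequalities, convex or not. The second contribution is the corresponding classification of the usual, increasing convex and convex stochastic orders.

The source of the difficulty is that a shape constraint consists of very many local inequalities. One moment can equal the sum of exponentially many of their slacks, so making that moment zero makes all of them tight. First-order slacks then copy values between cells of a grid, and second-order slacks compare a value with an average of two others. These operations suffice to simulate an exponentially long computation.

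We next review related work. Lam and Mottet (2017) and Bai et al. (2023) develop the univariate approach. Popescu (2005) and Van Parys et al. (2019) treat shape classes that are mixtures of a finite-dimensional family. The closest work is Lam et al. (2021), on coordinatewise decreasing, or orthounimodal, tails. They represent these densities as mixtures over an infinite-dimensional family of sets and obtain a finite-dimensional reduction for $d=2$. Bertsimas and Popescu (2005) prove NP-hardness of multivariate moment problems, and the first row of the table is a routine variant of their observation. We know of no earlier PSPACE- or EXP-hardness result for (1), or for the stochastic orders above.

Our proofs borrow several ideas from complexity theory. Succinct Markov decision processes are known to be EXP-hard (Littman 1997). We need a numerically stable version, which we obtain from the layer-by-layer protocol of Goldwasser et al. (2015) and the sum-check protocol of Lund et al. (1992). The encoding by local moves on a hypercube is in the spirit of reconfiguration problems (Gopalan et al. 2009) and of the clock construction in Kitaev et al. (2002). The PSPACE upper bound uses the matching algorithm of Fenner et al. (2016).

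Section 2 sets up the formulation. Section 3 gives the classification and the steps that lead to it. Section 4 treats stochastic orders and convex densities, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. The Formulation and Its Computational Model

We place the thresholds at the origin and scale the support into $[0,1]^d$. The order $D\ge1$ is fixed throughout.

*Moments.* Each of $h,g_1,\dots,g_J$ is a sum of products of univariate piecewise polynomials, with all coefficients and breakpoints rational and listed explicitly. This covers power moments, excess moments and probabilities of boxes.

*Monotonicity.* Extend $f$ by zero to $(0,\infty)^d$, and consider the conditions
$$
(-1)^{|\alpha|}\partial^\alpha f\ge0\quad\text{on }(0,\infty)^d, \tag{2}
$$
in the sense of distributions. Univariate monotonicity of order $D$ has three natural extensions:

- the coordinatewise class $\mathcal C_D$ imposes (2) for $\alpha=De_1,\dots,De_d$;
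- the total class $\mathcal T_D$ imposes (2) for all $|\alpha|=D$;
- the product class $\mathcal P_D$ imposes (2) for $\alpha=(D,\dots,D)$.

Thus $\mathcal C_1=\mathcal T_1$ is the orthounimodal class. Let $U,U_1,\dots,U_d$ be independent, each with density $D(1-x)^{D-1}$ on $(0,1)$.

**Lemma 1.**

1. Condition (2) for $\alpha$ implies (2) for every $\beta\le\alpha$. In particular, $\mathcal P_D\subset\mathcal T_D\subset\mathcal C_D$.
2. If $f\in\mathcal C_D$, then for each $i$ we can write $X_i=S_iU_i$, where $S_i\in(0,1]$ and $U_i$ is independent of $(S_i,(X_j)_{j\ne i})$.
3. We have $f\in\mathcal P_D$ if and only if $X=(S_1U_1,\dots,S_dU_d)$ in law, for some $S\in(0,1]^d$ independent of $(U_1,\dots,U_d)$.

*Proof.* The left side of (2) is a nonnegative measure $\nu$. Since $f$ vanishes for $x_i>1$, lower derivatives are recovered by integrating from the right, which proves item 1. Integrating $D$ times in coordinate $i$ produces the kernel $(s_i-x_i)_+^{D-1}/(D-1)!$. This equals $s_i^D/D!$ times the density of $s_iU_i$. Absorbing these factors into $\nu$ gives the representations in items 2 and 3. The converse in item 3 follows by differentiation. ∎

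This is the representation of Williamson (1956), combined with the change of measure in Mottet and Lam (2017). Item 3 removes the shape constraint altogether, whereas item 2 removes it in only one coordinate at a time.

*Convexity.* Let $\mathcal K$ be the class of densities that are convex and coordinatewise non-increasing on $(0,1)^d$ and bounded by a given $B\ge2$. The number $B$ is part of the input and plays the role of a bound on the density at the threshold.

*Computational problem.* An instance consists of the data in (1) and rationals $\gamma$ and $\varepsilon>0$, all in binary. One must distinguish two cases:

- **Yes:** some $f\in\mathcal S$ has $E_f[h]\ge\gamma$ and $E_f[g_j]\le\gamma_j$ for all $j$.
- **No:** no $f\in\mathcal S$ has $E_f[h]\ge\gamma-\varepsilon$ and $E_f[g_j]\le\gamma_j+\varepsilon$ for all $j$.

If neither holds, either answer is allowed. This is the usual weak form of convex optimization. We write $L$ for the input length and "poly" for a quantity polynomially bounded in the relevant input length. PSPACE and EXP denote space poly and time $2^{\mathrm{poly}}$. Hardness refers to polynomial-time reductions.

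**Example 1 (One constraint, many equalities).** Let $f\in\mathcal C_1$ be constant on each of the $2^d$ cubes of side $1/2$, and impose
$$
P(X_1<\tfrac12,\,X_2>\tfrac12)\le P(X_1>\tfrac12,\,X_2>\tfrac12).
$$
The left side minus the right side is a sum of $2^{d-2}$ nonnegative differences between neighboring cells. All of them must vanish. In the product class $\mathcal P_1$, the same constraint merely restricts the support of $S$: it says that $S_1=1$ whenever $S_2>1/2$.

## 3. Results on the Complexity of the Formulation

### 3.1. The Classification and Its Consequences

**Theorem 1 (Complexity of Shape-Constrained Optimization).** The computational problem is

1. NP-complete for $\mathcal P_D$, for every $D\ge1$;
2. PSPACE-complete for $\mathcal C_1=\mathcal T_1$;
3. EXP-complete for $\mathcal C_D$ and for $\mathcal T_D$, for every $D\ge2$;
4. EXP-complete for $\mathcal K$.

In items 2 and 3, hardness holds for every class between $\mathcal T_D$ and $\mathcal C_D$, with $J=0$ and $h$ a polynomial of degree at most 11.

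Even the order of magnitude of a worst-case tail probability is hard to find.

**Corollary 1 (Tail Probabilities).** Let $\mathcal T_D\subset\mathcal S\subset\mathcal C_D$ and fix $c\ge1$. Consider (1) with objective $P(X_d>1/2)$ and one strictly feasible polynomial moment constraint of degree at most 11. Distinguishing $Z^*\ge2^{-D}$ from $Z^*\le2^{-d^c}$ is PSPACE-hard for $D=1$ and EXP-hard for $D\ge2$.

**Corollary 2 (Limits on Algorithms and Reformulations).** For each class in items 3 and 4 of Theorem 1:

1. There is $c>0$ such that no deterministic algorithm solves all instances in time $O(2^{L^c})$.
2. Unless PSPACE = EXP, no polynomial-time procedure converts every instance into a system of real polynomial inequalities that is solvable in the Yes case and unsolvable in the No case.

For $\mathcal C_1$, unless NP = PSPACE, there is no polynomial-time reduction to any problem in NP, such as the moment problems arising from $\mathcal P_D$.

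*Proof.* By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^n)$ on inputs of length $n$. Its reduction has $L\le n^{O(1)}$, which gives item 1. Solvability of real polynomial inequalities is in PSPACE (Canny 1988), which gives item 2. The last statement is immediate from Theorem 1. ∎

### 3.2. Reduction of Computations to Inequalities on a Grid

We first encode a computation by midpoint inequalities. For a function $u$ on bit strings, put
$$
\Gamma_u(z_0,z_1,z_2)=2u(z_1)-u(z_0)-u(z_2).
$$

**Proposition 1.** Let $\mathcal L\in\mathrm{EXP}$. From an input $\xi$ one can compute, in polynomial time, a Boolean circuit recognizing a set $\mathcal R$ of triples of $m$-bit strings, a triple $z^*$, and an integer $Q\ge1$ such that:

1. If $\xi\in\mathcal L$, some $u:\{0,1\}^m\to[0,1]$ satisfies $u(z_0)\ge u(z_1)\ge u(z_2)$ and $\Gamma_u\le0$ on $\mathcal R$, and has $\Gamma_u(z^*)\ge1/Q$.
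2. If $\xi\notin\mathcal L$ and $\delta\ge0$, every real $u$ with $\Gamma_u\le\delta$ on $\mathcal R$ has $\Gamma_u(z^*)\le Q\delta$.

If $\mathcal L\in\mathrm{PSPACE}$, one can arrange that the function in item 1 is constant on each triple of $\mathcal R$.

The number $Q$ has only polynomially many bits. A direct simulation could double the error at each of exponentially many steps, and its tolerance would be too small to write down.

We next replace the arbitrary set $\mathcal R$ by the fixed geometry of a grid. Consider arrays $F_s(w)$ with $w\in\{0,1\}^n$ and $s\in\{0,1,2\}$. When $w_i=0$, write $\Delta_iF_s(w)=F_s(w)-F_s(w+e_i)$. Call $F$ *admissible* if, everywhere,
$$
\Delta_iF_s\ge0,\qquad F_1-F_2\ge0,\qquad F_0-2F_1+F_2\ge0.
$$

A *cylinder* is a subset of $\{0,1\}^n$ obtained by fixing at most nine bits. A *local sum* is the sum over a cylinder of either $F_0-F_2$ or $\Delta_iF_s$. In the second case the cylinder must fix $w_i=0$, and we call $s$ the *level* of the sum. For admissible $F$, every term of a local sum is nonnegative.

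**Proposition 2.** Let $\mathcal L\in\mathrm{EXP}$. From $\xi$ one can compute, in polynomial time, a dimension $n=\mathrm{poly}$, a set of local sums called *tests*, a linear combination $\Lambda$ of four local sums, and a number $M>0$ such that:

1. If $\xi\in\mathcal L$, there is an admissible $F$ with values in $[0,1]$ on which all tests vanish and $\Lambda(F)\ge1$.
2. Suppose $\xi\notin\mathcal L$. If every term of every test of a real array $F$ lies in $[-\delta,\delta]$, and both $F_1-F_2$ and $F_0-2F_1+F_2$ are at least $-\delta$, then $\Lambda(F)\le M\delta$.
3. For each test of level 1, the level 0 sum with the same bit and cylinder is also a test.

If $\mathcal L\in\mathrm{PSPACE}$, one can arrange that the array in item 1 does not depend on $s$.

### 3.3. Reduction of Grid Inequalities to Power Moments

Let $\varphi_k(x)=(1-kx)_+^{D-1}$ for $k=1,2,3$, read as $I(x<1/k)$ when $D=1$. Define
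$$
a_0=\varphi_2,\quad a_1=\varphi_1-\varphi_2,\qquad
b_0=\varphi_3,\quad b_1=2(\varphi_2-\varphi_3),\quad b_2=\varphi_1-2\varphi_2+\varphi_3.
$$
All five functions are nonnegative when $D\ge2$, because $\varphi_k(x)$ is then convex and non-increasing in $k$. When $D=1$, the function $b_2$ takes negative values. This is where the two cases separate.

To an array we associate
$$
f_F(x_1,\dots,x_n,t)=\sum_{w,s}F_s(w)\,b_s(t)\prod_{i=1}^na_{w_i}(x_i). \tag{3}
$$
Admissibility translates into monotonicity of order $D$ through the identities
$$
\begin{aligned}
v_0a_0+v_1a_1&=v_1\varphi_1+(v_0-v_1)\varphi_2,\\
v_0b_0+v_1b_1+v_2b_2&=v_2\varphi_1+2(v_1-v_2)\varphi_2+(v_0-2v_1+v_2)\varphi_3.
\end{aligned} \tag{4}
$$
Conversely, Lemma 1 lets a polynomial penalty force an arbitrary density in $\mathcal C_D$ close to the form (3). This yields the following.

**Proposition 3.** Let $\mathcal L\in\mathrm{PSPACE}$ if $D=1$, and $\mathcal L\in\mathrm{EXP}$ if $D\ge2$. From $\xi$ and a rational $\varepsilon>0$ one can compute, in polynomial time, a polynomial $h$ of degree at most 11 such that:

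1. If $\xi\in\mathcal L$, then $E_f[h]\ge1$ for some $f\in\mathcal T_D$.
2. If $\xi\notin\mathcal L$, then $E_f[h]\le\varepsilon$ for all $f\in\mathcal C_D$.

The number $d$ of variables does not depend on $\varepsilon$, and $E[h(U_1,\dots,U_d)]=0$.

*Proof of Corollary 1.* Append a coordinate $Y$ to the vector $X$ of Proposition 3, and maximize $P(Y>1/2)$ subject to $E[Y-h(X)]\le\varepsilon$. Taking $X=(U_1,\dots,U_d)$ and $Y=\varepsilon U$ shows strict feasibility.

If $\xi\in\mathcal L$, take $X$ from item 1 and an independent $Y=U$. The joint density is in $\mathcal T_D$ by Lemma 1, is feasible, and has objective value $2^{-D}$.

If $\xi\notin\mathcal L$, the marginal of $X$ is in $\mathcal C_D$, so every feasible law has $E[Y]\le2\varepsilon$ and $P(Y>1/2)\le4\varepsilon$. Choose $4\varepsilon\le2^{-(d+1)^c}$. ∎

### 3.4. A Linear Programming Procedure

For the upper bounds, divide the cube into $N^d$ equal cells with centers $x_k$, where $k\in\{0,\dots,N-1\}^d$. Replace $f$ by masses $p(k)$ at these centers, with $p=0$ on the rest of $\mathbb N^d$. Replace (2) by
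$$
p\ge0,\qquad\sum_kp(k)=1,\qquad\Delta^\alpha p\ge0\text{ on }\mathbb N^d, \tag{5}
$$
where $\Delta_ip(k)=p(k)-p(k+e_i)$ and $\alpha$ ranges over the indices that define the class.

**Proposition 4.** For $\mathcal C_D$ and $\mathcal T_D$, some $N=2^{\mathrm{poly}}$ makes every vector $(E[h],E[g_1],\dots,E[g_J])$ attainable in the class lie within $\varepsilon/10$, in each component, of one attainable under (5), and conversely. The computational problem is in EXP for $\mathcal C_D$, $\mathcal T_D$ and $\mathcal K$, in PSPACE for $\mathcal C_1$, and in NP for $\mathcal P_D$.

*Proof of Theorem 1.* Proposition 4 gives all the upper bounds. Proposition 3 gives hardness in items 2 and 3, and Section 4 gives it in item 4.

For item 1, take a graph, put $Y_i=(D+1)X_i$, and let $h$ be the sum of $Y_i+Y_j-2Y_iY_j$ over its edges. By Lemma 1, $E[h\mid S]$ is the same multilinear polynomial evaluated at $S$. Its supremum is the size of a maximum cut, which is an integer and is NP-hard to compute. ∎

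## 4. Application to Stochastic Orders and Convex Tails

A distribution $\mu$ on $\mathbb R^d$ is below $\nu$ in the usual, increasing convex or convex order if $\int\psi\,d\mu\le\int\psi\,d\nu$ for all increasing, all increasing convex or all convex $\psi$, respectively. The last relation holds exactly when a martingale coupling of $\mu$ and $\nu$ exists (Strassen 1965). The next result concerns exact decisions and involves no tolerance.

**Theorem 2 (Complexity of Stochastic Orders).** Let $\mu$ and $\nu$ be given as finite mixtures of products of finitely supported univariate distributions, with rational data. Deciding whether $\mu$ is below $\nu$ is PSPACE-complete for the usual order. It is EXP-complete for the increasing convex order and for the convex order.

*Proof.* We prove hardness here. The upper bounds are in Appendix D.

Take the objects of Proposition 2 and set
$$
\sigma=\Lambda-M\cdot(\text{sum of all tests}).
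$$
This is a signed measure on $\mathcal G=\{0,1\}^n\times\{0,1,2\}$. It has total mass zero and is a linear combination of polynomially many product measures. Hence it is a positive multiple of some $\mu-\nu$ of the required form.

If $\xi\notin\mathcal L$, then $\sigma(F)\le0$ for every admissible $F$, by Proposition 2(2) with $\delta$ equal to the sum of the tests.

If $\xi\in\mathcal L$, take $F$ from Proposition 2(1). Let $\bar F_w(t)$ interpolate $F_s(w)$ linearly, continued affinely for $t<0$ and as a constant for $t>2$. Define
$$
\psi_F(x,t)=\max\Big\{0,\ \max_w\Big[\bar F_w(t)-\sum_{i:w_i=0}x_i\Big]\Big\}. \tag{6}
$$
This function is convex, non-increasing and 1-Lipschitz in each coordinate, with values in $[0,1]$ on the nonnegative orthant. It agrees with $F$ on $\mathcal G$. Indeed, at $x=w'$ the terms with $w\ge w'$ are at most $\bar F_{w'}(t)$, with equality for $w=w'$, and the other terms are nonpositive. Thus $\sigma(\psi_F)\ge1$.

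Reflecting all coordinates proves hardness for the increasing convex order, since EXP is closed under complement. For the usual order, take $\mathcal L\in\mathrm{PSPACE}$ and project out the last coordinate.

For the convex order, we send a small mass far away. For $R\ge2$, put
$$
\lambda_i(\psi)=\frac1R\Big(\psi(Re_i)-\psi(0)+\sum_{v\in\mathcal G}\big[\psi(2v)-2\psi(v)+\psi(0)\big]\Big).
$$
Let $\psi$ be convex. Each bracket is nonnegative, and $v+e_i=(1-\frac2R)v+\frac1R(2v)+\frac1R(Re_i)$. Hence $\psi(v+e_i)-\psi(v)\le\lambda_i(\psi)$ for $v\in\mathcal G$. The function $\psi-\sum_i\lambda_i(\psi)x_i$, with the sum over all $n+1$ coordinates, therefore restricts to an admissible array. Define
$$
\sigma'(\psi)=\sigma\Big(\psi-\sum_i\lambda_i(\psi)x_i\Big).
$$
This is again a combination of polynomially many product measures with total mass zero. If $\xi\notin\mathcal L$, it is nonpositive on all convex functions. If $\xi\in\mathcal L$, then $|\lambda_i(\psi_F)|\le2^{\mathrm{poly}}/R$, so $\sigma'(\psi_F)>0$ for a suitable $R=2^{\mathrm{poly}}$. ∎

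*Proof of hardness in Theorem 1(4).* Let $d=n+1$. Spread the mass of $\sigma$ at each $v\in\mathcal G$ uniformly over $v/4+[0,\eta]^d$, and let $h$ be the resulting signed density. It is a sum of products of step functions.

The averages of any $f\in\mathcal K$ over these boxes form an admissible array. Hence $E_f[h]\le0$ if $\xi\notin\mathcal L$. If $\xi\in\mathcal L$, the density proportional to $1+\psi_F(4\,\cdot)$ lies in $\mathcal K$ and has
$$
E_f[h]\ge\tfrac12\big(1-4d\eta\|\sigma\|_1\big)\ge\tfrac14
$$
for a suitable $\eta=2^{-\mathrm{poly}}$. ∎

## 5. Conclusion

The reduction of shape constraints to moment problems extends to many variables when the constraint is the sign of one mixed derivative. Under coordinatewise monotonicity, the problem rises from NP to PSPACE. Under higher-order monotonicity or convexity, it rises to EXP, so an exponentially large discretization cannot be replaced by a general polynomial-time method.

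Our lower bounds let the dimension grow, and they use tolerances that are exponentially small relative to the coefficients. They leave open the exact complexity at inverse-polynomial relative tolerance, and the complexity when the moment information consists only of means and covariances.

# Appendix

## A. Proof of Proposition 1

First let $\mathcal L\in\mathrm{PSPACE}$. Take a deterministic machine whose configurations are $m$-bit strings, with successor map $\mathrm{next}$ and a unique absorbing rejecting configuration $\mathrm{rej}$. Let
$$
\mathcal R=\{(\mathrm{next}(z),z,\mathrm{next}(z))\},\qquad z^*=(\mathrm{rej},\mathrm{start},\mathrm{rej}),\qquad Q=2^m.
$$
For item 1, let $u(z)$ indicate that the run from $z$ never reaches $\mathrm{rej}$. For item 2, sum the inequalities along the run from $\mathrm{start}$.

Now let $\mathcal L\in\mathrm{EXP}$.

*Step 1: A game with a constant gap.* This step adapts the protocol of Goldwasser et al. (2015). View a one-tape machine for $\mathcal L$ as a cellular automaton on a cycle of $2^k$ cells, with $k=\mathrm{poly}$. Arrange that after $2^k$ steps, cell 0 holds a fixed symbol exactly when $\xi\notin\mathcal L$.

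Embed the alphabet in a field $\mathbb F$ of characteristic two, with the blank symbol as zero. Such a field, with any prescribed polynomial number of bits up to a constant factor, can be constructed in polynomial time. The local rule is a trivariate polynomial $\Psi$ of bounded degree.

Let $c_t:\mathbb F^k\to\mathbb F$ be the multilinear extension of the tape at time $t$. The initial tape has polynomially many nonblank cells, so $c_0$ can be evaluated in polynomial time. Moreover,
$$
c_{t+1}(z)=\sum_{i',i,i''\in\{0,1\}^k}\mathrm{eq}(z,i)\,\mathrm{su}(i',i)\,\mathrm{su}(i,i'')\,\Psi\big(c_t(i'),c_t(i),c_t(i'')\big).
$$
Here $\mathrm{eq}$ and $\mathrm{su}$ are the multilinear extensions of equality and cyclic succession, both given by formulas of size $O(k^2)$. The summand has bounded degree in each variable.

A prover claims that cell 0 finally holds the rejecting symbol. A verifier reduces a claimed value of $c_{t+1}$ to a claimed value of $c_t$ as follows.

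- It removes the $3k$ summations one at a time. The prover names the partial sum as a bounded-degree polynomial in the next variable. The verifier checks that its values at 0 and 1 add up to the current claim, and takes its value at a random point as the new claim.
- The remaining claim concerns the summand at three points of $\mathbb F^k$. The prover names a polynomial of degree at most $2k$, claimed to be $c_t$ along a quadratic curve through those points. The verifier checks the claim using this polynomial, and takes its value at a random parameter as the new claim.

At $t=0$ the verifier checks the claim directly. Any failed check causes rejection.

If $\xi\notin\mathcal L$, a truthful prover is always accepted. If $\xi\in\mathcal L$, the first claim is false. Distinct polynomials of degree at most $r$ agree at no more than $r$ points, so each stage turns a false claim into a true one with probability $O(k/|\mathbb F|)$. Taking $|\mathbb F|$ at least a large multiple of $k2^k$, every prover is rejected with probability at least $2/3$.

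All random choices are public, and the verifier stores only the current stage. We may therefore describe the game by positions $\omega$ of polynomially many bits, including a clock, and a polynomial-time map $\mathrm{next}(\omega,\beta,\rho)$. Here $\beta$ is a bit chosen by the prover and $\rho$ is a subsequent fair bit; either may be ignored. Pad all plays to the same length $T=2^{\mathrm{poly}}\ge1$.

Let $v(\omega)$ be the least rejection probability achievable from $\omega$. At time $T$ it is 0 or 1 and can be read from $\omega$. At earlier times,
$$
v(\omega)=\min_\beta\tfrac12\big[v(\mathrm{next}(\omega,\beta,0))+v(\mathrm{next}(\omega,\beta,1))\big].
$$
At the initial position, $v(\omega_0)=0$ if $\xi\notin\mathcal L$, and $v(\omega_0)\ge2/3$ otherwise.

*Step 2: Ordering the triples.* We attach a counter that performs a random walk. Introduce names $[j]$ for $|j|\le T+1$, and names $(\omega,j)$ for $|j|$ at most the clock of $\omega$. At time $T$, identify $(\omega,j)$ with $[j+v(\omega)]$. Let $\mathcal R$ consist of
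$$
\big((\mathrm{next}(\omega,\beta,1),j+1),\ (\omega,j),\ (\mathrm{next}(\omega,\beta,0),j-1)\big)
$$
for nonterminal $\omega$ and both $\beta$, together with $([j+1],[j],[j-1])$ for $|j|\le T$. Set
$$
z^*=([T+1],(\omega_0,0),[-T-1]),\qquad Q=(T+1)^2.
$$

For item 1, put
$$
u([j])=\frac{T+1+j}{2T+2},\qquad u(\omega,j)=\frac{T+1+j+v(\omega)}{2T+2},
$$
and $u=0$ on unused names. Each triple is ordered because $0\le v\le1$. The recursion for $v$ gives $\Gamma_u\le0$ on $\mathcal R$. Finally, $\Gamma_u(z^*)=v(\omega_0)/(T+1)\ge1/Q$.

For item 2, start at $(\omega_0,0)$ and follow an optimal prover, who is never rejected. At each step, move from the middle of the corresponding triple to one of its ends with equal probability. The counter is a simple random walk stopped at $\pm(T+1)$. Its expected duration is $Q$, and the two endpoints are equally likely. Each step lowers the conditional expectation of $u$ by at most $\delta/2$. Optional stopping gives $\Gamma_u(z^*)\le Q\delta$. ∎

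## B. Proof of Proposition 2

*Step 1: A control graph.* Write $y=(y_0,y_1,y_2,y')$, where $y_0,y_1,y_2$ have $m$ bits each and $y'$ holds the gate values of the circuit in Proposition 1. There is a 3-CNF formula $\Phi(y)$ such that $(y_0,y_1,y_2)\in\mathcal R$ exactly when $\Phi(y)$ holds for some $y'$. A *data string* is $\theta=(z,y)$ with $z\in\{0,1\}^m$. Let $m'$ be its length.

We build a graph with $\ell=\mathrm{poly}$ nodes. A node may be *marked* with one data bit. An edge may have a *guard*, which is a condition on at most three data bits. Each edge has a *label*, a subset of $\{0,1,2\}$, which is $\{2\}$ unless stated otherwise. The graph has four parts.

- There are nodes $G_0,G_1,G_2$, with an edge $G_0G_2$ labeled $\{0\}$ and an edge $G_1G_2$ labeled $\{0,1\}$.
- There are nodes $R_0,R_1,R_2$, with edges $R_1R_0$ and $R_1R_2$ labeled $\emptyset$.
- There is a hub $O$, from which hangs a path, the *stem*, with one marked node for each bit of $y$.
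- Six paths, the *arms*, lead from the nodes $G_j$ and $R_j$ to $O$. Each passes first through one marked node for each bit of $z$, and then through guarded edges. On the arm from $G_j$, the guards together say that $\Phi(y)$ holds and $z=y_j$. On the arm from $R_j$, they say that $z=z_j^*$.

Insert plain nodes and edges so that each node has at most one mark or incident guard in total, and the seven named nodes have none.

*Step 2: States.* The vector $w$ has one *control bit* for each node. It also has two *rails* for each data bit, one for each value. The *valid* states are:

- (i) $(q,\theta)$, in which exactly the control bit $q$ and the rails of $\theta$ are on;
- (ii) $(q,\theta)$ with a neighbor $q'$ also on, provided $\theta$ satisfies the guard of $qq'$, if any;
- (iii) $(q,\theta)$ with the second rail of the bit marked at $q$ also on.

A state is *low* if no control bit is on, or if some data bit has both rails off. It is *high* if it is neither low nor valid. Turning off a bit of a valid state gives a valid or low state. Hence the low states are closed downward and the high states are closed upward.

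Every high state contains one of the following *forbidden sets*, and no valid state does:

- three control bits, or two nonadjacent ones;
- two control bits and both rails of a data bit;
- two adjacent control bits and at most three rails that falsify their guard;
- a control bit $q$ and both rails of a data bit not marked at $q$.

*Step 3: Tests.* Let $Z(q,\theta)$ be the cylinder of states that agree with $(q,\theta)$ on $q$, on its neighbors, and on both rails of each data bit in its mark or incident guard. This fixes at most nine bits, so there are polynomially many such cylinders. Every valid state in $Z(q,\theta)$ has type (i) at $q$. The tests are:

- **(T1)** $\Delta_{q'}F_s$ summed over $Z(q,\theta)$, for each edge $qq'$ whose guard $\theta$ satisfies and each $s$ in its label;
- **(T2)** $\Delta_rF_2$ summed over $Z(q,\theta)$, where $r$ is the second rail of the bit marked at $q$;
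- **(T3)** $F_0-F_2$ summed over $Z(G_0,\theta)$;
- **(T4)** $\Delta_qF_2$, for any control bit $q$, summed over the states with $q$ off in which a given data bit has both rails off, or in which a given forbidden set not containing $q$ is on.

Item 3 holds by the choice of labels.

The cylinder $Z(R_j,\theta)$ does not depend on $\theta$. Let $\Sigma_{jk}$ be the sum of $\Delta_{R_k}F_2$ over it, and set
$$
\Lambda=Q2^{-m'}(\Sigma_{10}-\Sigma_{01}+\Sigma_{12}-\Sigma_{21}).
$$
The values at states of type (ii) cancel, so
$$
\Lambda(F)=Q2^{-m'}\sum_\theta\big[2F_2(R_1,\theta)-F_2(R_0,\theta)-F_2(R_2,\theta)\big]+Q2^{-m'}\,\mathrm{rem}. \tag{7}
$$
Here $\mathrm{rem}$ is a signed sum of at most $4\cdot2^n$ differences taken at invalid states. Each such state has a control bit on, so each difference is a term of a test (T4).

*Step 4: Proof of item 1.* Take $u$ from Proposition 1(1), and write $\mathbf 1=(1,1,1)$. Put $F=\mathbf 1$ on low states and $F=0$ on high states.

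Given $\theta=(z,y)$, let $u_j=u(y_j)$ if $\Phi(y)$ holds, and $u_j=0$ otherwise. Define
$$
F_s(G_j,\theta)=u_{\min(s,j)},\qquad F(R_j,\theta)=u(z_j^*)\mathbf 1.
$$
At the hub and on the stem, put $F=u(z)\mathbf 1$. On the arm from a named node $q$, put $F=F_2(q,\theta)\mathbf 1$ up to the first guard that $\theta$ violates, and $F=u(z)\mathbf 1$ beyond it. If no guard is violated, these two values coincide.

At a marked node, $F$ does not depend on the marked bit. Give each state of type (iii) this common value. Give each state of type (ii) the smaller of the two vectors at the type (i) states below it. These two vectors are always comparable componentwise, and they agree in the components named by the edge label.

Every assigned vector is non-increasing and convex in $s$, with entries in $[0,1]$. The only hypercube edges between valid states lead from type (i) to type (ii) or (iii), and $F$ does not increase along them. Together with the closure properties of low and high states, this shows that $F$ is admissible.

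Terms of (T1)–(T3) at valid states vanish by construction. At an invalid state, $F_0=F_2$. Moreover, the bit flip in any test takes low states to low states and high states to high states. Indeed, it never turns on a rail of a data bit with both rails off, and it turns on a first control bit only when such a data bit is present. All remaining test terms therefore vanish, and (7) gives $\Lambda(F)=Q\Gamma_u(z^*)\ge1$.

In the PSPACE case $u_0=u_1=u_2$, so $F$ does not depend on $s$.

*Step 5: Proof of item 2.* By (T1), crossing an edge whose guard is satisfied changes each labeled component by at most $2\delta$. By (T2), changing a marked bit at its node changes $F_2$ by at most $2\delta$.

Define $u(z)=F_2(O,(z,0))$. Walking along the stem and back while resetting $y$ gives $F_2(O,(z,y))=u(z)+O(\ell\delta)$. Walking along an arm while resetting $z$ then gives
$$
F_2(R_j,\theta)=u(z_j^*)+O(\ell\delta)\quad\text{for all }\theta,
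$$
$$
F_2(G_j,\theta)=u(y_j)+O(\ell\delta)\quad\text{whenever }\Phi(y)\text{ holds}.
$$
The implied constants are absolute. Suppressing $\theta$, the hypotheses and tests (T1) and (T3) also give
$$
\begin{aligned}
2F_2(G_1)&\le2F_1(G_1)+2\delta\le2F_1(G_2)+6\delta\\
&\le F_0(G_2)+F_2(G_2)+7\delta\le F_2(G_0)+F_2(G_2)+10\delta.
\end{aligned}
$$
Thus $\Gamma_u\le O(\ell\delta)$ on $\mathcal R$, and Proposition 1(2) gives $\Gamma_u(z^*)\le O(Q\ell\delta)$. By (7), we may take $M$ to be a large absolute constant times $Q^2\ell+Q2^n$. ∎

## C. Proof of Proposition 3

Suppose first that $D\ge2$, and let $d=n+1$. Constants $C$ and implied constants depend only on $D$, and $C$ may grow from line to line. Let $K_i=\{1,2\}$ for $i\le n$, and $K_d=\{1,2,3\}$.

*Step 1: The polynomial.* We have $\int x^j\varphi_k\,dx=k^{-j-1}\int x^j\varphi_1\,dx$. By the Vandermonde determinant, there are unique rational polynomials $a_0^*,a_1^*$ of degree at most 1 and $b_0^*,b_1^*,b_2^*$ of degree at most 2 with
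$$
\int a_i^*a_j=I(i=j),\qquad\int b_i^*b_j=I(i=j).
$$
Since $\int a_0=\int a_1=1/(2D)$, the sum $a_0^*+a_1^*$ is the constant $2D$. For any integrable $f$, define
$$
F^f_s(w)=\int f(x)\,b_s^*(x_d)\prod_{i\le n}a_{w_i}^*(x_i)\,dx.
$$
This recovers $F$ from $f_F$. For a density it gives $|F^f|\le C^d$. Summing over a free bit produces a constant factor, so each local sum of $F^f$ is the expectation of a polynomial of degree at most $9+2$.

Let $r_i$ be the polynomial with
$$
E[r_i(sU)]=\prod_{k\in K_i}(s-1/k)^2.
$$
It is obtained by dividing the coefficient of $s^j$ by $E[U^j]$. Put $P_0(f)=\sum_iE_f[r_i(X_i)]$. By Lemma 1, $P_0\ge0$ on $\mathcal C_D$. It vanishes on functions of the form (3).

For a small $\eta>0$, let $P_1(f)$ be the sum of all tests of $F^f$, with those of level 0 multiplied by $2/\eta$. With $A=27^D$, define $h$ by
$$
E_f[h]=(A+1)\big[\Lambda(F^f)-2MP_1(f)-M'P_0(f)\big]. \tag{8}
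$$
We choose $\eta$ and $M'$ in Step 4. The law of $(U_1,\dots,U_d)$ corresponds to a constant array, so (8) vanishes there.

*Step 2: The case $\xi\in\mathcal L$.* Take $F$ from Proposition 2(1), and consider
$$
f_{F+A}=f_F+A\prod_{i\le d}\varphi_1(x_i).
$$
By (4) and the nonnegativity of the basis functions, it satisfies (2) for each $\alpha=De_i$.

Every other $\alpha$ with $|\alpha|=D$ has all entries at most $D-1$. For $1\le j\le D-1$ we have $|\varphi_k^{(j)}|\le3^j|\varphi_1^{(j)}|$. The absolute $j$th derivatives of either basis therefore sum to at most $27^j|\varphi_1^{(j)}|$. Each undifferentiated basis sums to $\varphi_1$. Consequently,
$$
|\partial^\alpha f_F|\le A\prod_i|\varphi_1^{(\alpha_i)}(x_i)|=(-1)^D\partial^\alpha\Big(A\prod_i\varphi_1(x_i)\Big).
$$
So $f_{F+A}$, once normalized, lies in $\mathcal T_D$. Its mass is at most $A+1$, both penalties vanish, and $\Lambda(F+A)=\Lambda(F)\ge1$. Item 1 follows.

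*Step 3: Approximate admissibility.* Let $f\in\mathcal C_D$ satisfy $P_0(f)\le\kappa:=\eta^{12(d+1)}$, and write $F=F^f$. We claim that each of
$$
F_1-F_2,\quad F_0-2F_1+F_2,\quad F_0-F_2,\quad\Delta_iF_2,\quad\eta^{-1}\Delta_iF_0,\quad\Delta_iF_1+\eta^{-1}\Delta_iF_0 \tag{9}
$$
is at least $-C^d\eta$ everywhere.

Take $S_i$ from Lemma 1, and round it to the nearest point $\bar S_i$ of $\{1/k:k\in K_i\}$. Then $E|S_i-\bar S_i|^6\le\kappa$.

For $s<s'$, the density of $s'U$ is at least $s/s'$ times that of $sU$. Their total variation distance is therefore at most $1-s/s'$. Since $\bar S_i\ge1/3$, replacing $X_i=S_iU_i$ by $\bar S_iU_i$ changes
$$
\langle\psi\rangle:=E_f\prod_j\psi_j(X_j)
$$
by at most $6\kappa^{1/6}\prod_j\|\psi_j\|_\infty$, for any bounded functions $\psi_j$. This has two consequences.

- (a) If $\int\psi_i\varphi_k=0$ for all $k\in K_i$, then $|\langle\psi\rangle|\le6\kappa^{1/6}\prod_j\|\psi_j\|_\infty$.
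- (b) If $\int\psi_i\varphi_k\ge0$ for all $k\in K_i$, and $\psi_j\ge0$ for $j\ne i$, then $\langle\psi\rangle\ge-6\kappa^{1/6}\prod_j\|\psi_j\|_\infty$.

Call two functions of coordinate $i$ *equivalent* if they have the same integrals against $\varphi_k$ for $k\in K_i$. The polynomials $a_1^*$ and $b_2^*$ are equivalent to a positive multiple of $I(1/2<x<1)$. The polynomials $a_0^*$ and $b_0^*$ are within $O(\eta^2)$, uniformly on $[0,1]$, of polynomials equivalent to $\eta^{-2}I(0<x<\eta^2)$.

Consider a product in which one factor satisfies the integral condition in (b), and all the other factors are among these four polynomials. Replace the other factors by the nearby polynomials. Then, using (a), replace those one at a time by the equivalent nonnegative step functions. Finally apply (b). The expectation of the original product is at least
$$
-C^d\eta^2-(C/\eta^2)^d\kappa^{1/6}\ge-C^d\eta^2.
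$$
By (4), the factors $a_0^*-a_1^*$, $b_1^*-b_2^*$, $b_0^*-2b_1^*+b_2^*$ and $b_0^*-b_2^*$ all satisfy the integral condition. Hence the first four expressions in (9), as well as $\Delta_iF_0$, are at least $-C^d\eta^2$.

It remains to treat the last expression. In coordinate $d$, the function $\eta^{-1}I(0<x<\eta)$ is equivalent to $\sum_sc_sb_s^*$, where $c_s=\eta^{-1}\int_0^\eta b_s$. Expanding at zero gives
$$
0\le c_0\le1,\qquad c_1=(D-1)\eta+O(\eta^2),\qquad c_2=O(\eta^2).
$$
The same argument shows that $\sum_sc_s\Delta_iF_s\ge-C^d\eta^2$. Using $|F|\le C^d$, $c_0\le D-1$ and $\Delta_iF_0\ge-C^d\eta^2$, we obtain
$$
\Delta_iF_0+\eta\,\Delta_iF_1\ge-C^d\eta^2.
$$
This proves the claim.

*Step 4: The case $\xi\notin\mathcal L$.* Suppose $P_0(f)\le\kappa$, and let $e=C^d\eta$ be the bound just obtained. By Proposition 2(3), $P_1(f)$ is a sum of $N_0=2^{\mathrm{poly}}$ quantities of the last four types in (9), where $N_0$ does not depend on $\eta$. Each quantity is at least $-e$, so each has absolute value at most $P_1(f)+(N_0+1)e$.

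Every test term is one of these quantities, $\eta$ times one of them, or the difference of two of them. Proposition 2(2) therefore applies with
$$
\delta=2\big[P_1(f)+(N_0+1)e\big]\ge2e.
$$
Substitution in (8) gives $E_f[h]\le2(A+1)M(N_0+1)C^d\eta$. Choose a rational $\eta$, with polynomially many bits, that makes this at most $\varepsilon$.

Finally, let $M'$ be $\kappa^{-1}$ times the sum of the absolute coefficients of the polynomial representing $\Lambda-2MP_1$. Then $E_f[h]\le0$ whenever $P_0(f)>\kappa$. All coefficients have polynomially many bits, and item 2 follows.

For $D=1$, omit the last coordinate and use arrays that do not depend on $s$. Step 2 then involves no mixed derivatives. Step 3 needs only $\Delta_iF\ge-C^d\eta^2$, which is proved as above. Step 4 is unchanged. ∎

## D. Proofs of the Upper Bounds

*A perturbation estimate.* Let $X$ have non-increasing marginal densities, and let $X'\in(0,1]^d$ satisfy $E|X_i-X_i'|\le\eta^2$ for all $i$. Then $P(|X_i-X_i'|>\eta)\le\eta$. For each breakpoint $b\ge2\eta$, monotonicity gives $P(|X_i-b|\le\eta)\le4\eta/b$.

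All positive breakpoints are at least $2^{-\mathrm{poly}}$. The input functions, and their Lipschitz constants on each piece, are bounded by $2^{\mathrm{poly}}$. Hence each input function $g$ satisfies
$$
|E[g(X)]-E[g(X')]|\le2^{\mathrm{poly}}\eta. \tag{10}
$$

*The classes $\mathcal C_D$ and $\mathcal T_D$.* Integrating (2) shows that the cell probabilities of any $f$ in the class satisfy (5). Moving $X$ to the center of its cell changes each coordinate by at most $1/N$.

Conversely, let $p$ satisfy (5). Draw $k$ from $p$, and then draw independent $X_i\sim\mathrm{Beta}(k_i+1,N+D-k_i)$. The resulting density is a tensor Bernstein polynomial with coefficients proportional to $p$. It vanishes to order at least $D$ at each face $x_i=1$. Its derivative $(-1)^{|\alpha|}\partial^\alpha f$ has Bernstein coefficients proportional to $\Delta^\alpha p$, so $f$ belongs to the class. Each $X_i$ has mean distance $O(N^{-1/2})$ from the corresponding coordinate of $x_k$.

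By (10), some $N=2^{\mathrm{poly}}$ gives the accuracy stated in Proposition 4. Solving the resulting linear program takes time $2^{\mathrm{poly}}$.

*The class $\mathcal C_1$.* Put $c_0(k)=h(x_k)-\gamma$ and $c_j(k)=\gamma_j-g_j(x_k)$. By the minimax theorem,
$$
\max_p\min_j\langle c_j,p\rangle=\min_\lambda\max_p\Big\langle\sum_j\lambda_jc_j,\ p\Big\rangle,
$$
where $\lambda$ ranges over the simplex. This value is at least $-\varepsilon/10$ in the Yes case and at most $-9\varepsilon/10$ in the No case.

Every feasible $p$ is a mixture of uniform distributions on downward closed sets of cells. We can enumerate a grid of $\lambda$ with mesh $2^{-\mathrm{poly}}$ in polynomial space. It therefore suffices to decide, for each such $\lambda$, whether some downward closed set has positive total weight under
$$
W(k)=\sum_j\lambda_jc_j(k)+\varepsilon/2.
$$
After clearing denominators, the weights are integers bounded by $2^{\mathrm{poly}}$.

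Make $|W(k)|$ copies of each cell. Join a copy of a positive cell $k$ to a copy of a negative cell $l$ whenever $l\le k$. By Hall's theorem, no downward closed set has positive weight exactly when all positive copies can be matched. Padding turns this into a perfect matching problem on $2^{\mathrm{poly}}$ vertices, with adjacency computable in polynomial space.

Fenner et al. (2016) show that bipartite perfect matching on $V$ vertices has uniform circuits of size $V^{O(\log V)}$ and depth $O(\log^2V)$. Depth-first evaluation of these circuits uses space polynomial in $\log V$. The problem is therefore in PSPACE.

*The class $\mathcal P_D$.* By Lemma 1 and Carathéodory's theorem, we may assume that $S$ takes at most $J+2$ values. By (10), these values and their probabilities can be rounded to polynomially many bits. Given $S$, the coordinates are independent, so all the required expectations can be computed exactly in polynomial time. The rounded law of $S$ is an NP certificate.

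*The class $\mathcal K$.* Use values $v_k\in[0,B]$ and slope vectors $s_k\le0$, subject to
$$
v_l\ge v_k+s_k\cdot(x_l-x_k)\quad\text{for all }k,l,\qquad\Big|N^{-d}\sum_kv_k-1\Big|\le dB/N.
$$
Integrate the input functions against the step function with values $v_k$.

A monotone function with values in $[0,B]$ is within $dB/N$, in $L^1$, of any step function obtained by sampling it once in each closed cell. This follows by telescoping its oscillations along the diagonals of the grid. Hence the values and subgradients of any $f\in\mathcal K$ give a feasible solution with nearly the same expectations.

Conversely, given a feasible solution, consider
$$
\max\Big\{0,\ \max_k\big[v_k+s_k\cdot(x+x_0-x_k)\big]\Big\},
$$
where $x_0$ is the center of the first cell. This function is convex, non-increasing and at most $B$ on the cube. It equals $v_k$ at the lower corner of cell $k$. Normalize it, and mix in the uniform density with weight $O(dB/N)$ to restore the bound $B\ge2$. All expectations change by at most $2^{\mathrm{poly}}/N$. A linear program of exponential size therefore suffices. This completes the proof of Proposition 4. ∎

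*The orders in Theorem 2.* Both distributions have $2^{\mathrm{poly}}$ atoms, and their masses have a common denominator bounded by $2^{\mathrm{poly}}$. The usual order is decided by the matching argument above, applied to the weights $\nu-\mu$. The increasing convex and convex orders are equivalent to the existence of a submartingale and a martingale coupling, respectively (Strassen 1965). Each is a linear feasibility problem of size $2^{\mathrm{poly}}$. ∎
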